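# Adversarial Risk-sensitive Reinforcement Learning: Minimax Regret, Approximation Degree, and the Failure of Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) with bandit feedback when the agent is risk-sensitive and an adversary chooses new rewards in every episode. Either difficulty alone permits regret polynomial in the number $n$ of state-action pairs per step. We show that the two together do not, and we determine the rate. For every continuous utility $u$ of the return, the minimax regret over $M$ episodes of length $H$ is
$$\max_{1\le k\le H}E_{k-1}(u)\min\{M,\sqrt{n^kM}\},$$
up to a factor that is constant whenever $M$ is polynomial in $n$. Here $E_j(u)$ is the error of the best polynomial approximation of degree $j$. Unknown transitions cost one additive term. For the entropic risk with parameter $|\beta|\le1$, we determine the exponent of $n$ in the sample complexity up to universal constants. It grows linearly in $|\beta|H$, and it is unbounded even when $|\beta|H=1$. Our construction also gives the explicit lower bound for non-linear combinatorial bandits asked for by Chen, Han and Wang (2021).

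## 1 Introduction

An agent that routes traffic or trades assets cares about the spread of its return as well as the mean. Much of that spread comes from conditions that change between episodes and affect many steps of an episode at once.

The two features have been studied apart. A risk-neutral agent can compete with the best fixed policy under arbitrary reward changes (Zimin and Neu 2013; Jin et al. 2020). An agent with the entropic risk can learn a stationary Markov decision process (MDP) at an extra cost of about $e^{|\beta|H}$ (Fei et al. 2021). Ding, Jin and Lavaei (2023) combined entropic risk with a limited amount of change, and their bounds are $e^{|\beta|H}$ times a polynomial in the size of the MDP. Those bounds are vacuous if the rewards change by a constant in every episode. We ask whether a risk-sensitive agent can still compete with the best fixed policy in that case, and at what cost.

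We start from two observations of Ding et al. A changing environment should be monitored on the exponential scale, where one trajectory is an unbiased sample. On that scale, the changes at different steps multiply. Ding et al. bound the resulting products by a variation budget. Without a budget, we expand the product and estimate its terms one by one.

This raises three difficulties. (1) A term involving $k$ steps depends on their joint visitation law, which the usual occupancy measure does not determine. (2) There are exponentially many terms, and their visitation laws depend on unknown transitions. (3) A lower bound must hide a good policy from an agent that sees every reward along its path.

Our contributions are listed below and in Table 1.

- We give an algorithm and a lower bound that characterize the minimax regret for every continuous utility.
- For the entropic risk we give sharper bounds for all $\beta,n,H,M$, and we identify the exponent of the sample complexity.
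- We obtain a lower bound for non-linear combinatorial bandits with explicit dependence on all parameters.
- We show that the costs of risk and of change do not separate: no bound of the form $F(|\beta|H)\,\mathrm{poly}(n,H)\,M^{1-c}$ with $c>0$ is possible.

| Objective and rewards | Regret | Reference |
|---|---|---|
| Mean, adversarial | $\widetilde O(H\sqrt{nM})$ | Zimin and Neu (2013) |
| Entropic, stationary | $e^{\kappa}\,\mathrm{poly}(n,H)\,\widetilde O(\sqrt M)$ | Fei et al. (2021) |
| Entropic, variation $B$ | $e^{\kappa}\,\mathrm{poly}(n,H)\,\widetilde O(B^{1/3}M^{2/3})$ | Ding et al. (2023) |
| Entropic, adversarial | $\Theta(1)\,\frac{e^{\Theta(\kappa\sqrt n)}-1}{\lvert\beta\rvert}\sqrt M$ | Theorems 3.2, 4.1 |
| Any utility, adversarial | $e^{\pm O(\bar k)}\max_kE_{k-1}(u)\min\{M,\sqrt{n^kM}\}$ | Theorems 3.1, 4.1 |

*Table 1. Here $\kappa=|\beta|H$ and $\bar k\le1+\log_nM$. The adversarial rows assume known transitions. Row 3 bounds dynamic regret. Row 4 shows the case $|\beta|\sqrt n\le1$ and $M\ge n^H$.*

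### 1.1 Related work

**Adversarial RL.** We build on optimization over occupancy measures (Zimin and Neu 2013) and on optimistic loss estimates (Jin et al. 2020). Li and Tsuchiya (2026) obtained the near-optimal risk-neutral rate with unknown transitions. Adversarial *transitions* are computationally and statistically hard (Abbasi-Yadkori et al. 2013; Tian et al. 2021), and hidden parities are a known source of such hardness. Schlisselberg, Lancewicki and Mansour (2026) handle a few adversarial steps by conditioning the occupancy measure on them. Our hard instances have known, deterministic transitions.

**Risk-sensitive RL.** The entropic criterion goes back to Howard and Matheson (1972), and the exponential Bellman analysis to Fei et al. (2021). Applying a risk measure to the pooled returns of an online learner follows Even-Dar, Kearns and Wortman (2006) and Cassel, Mannor and Zeevi (2018).

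**Non-linear rewards.** The closest work is Chen, Han and Wang (2021). Their learner picks $K$ of $N$ arms for $T$ rounds and sees a noisy value of a link function of their sum. Using tensorization and a planted subset, they prove regret $\widetilde\Theta(\sqrt{N^dT})$ for links of degree $d<K$, and $\Theta(\sqrt{N^KT})$ otherwise. Their lower bound relies on aggregate feedback, and its constants come from an existence argument. It therefore does not say how many rounds a given accuracy requires. Kwon et al. (2023) use higher-order moments for risk-neutral MDPs with a few latent reward functions.

## 2 Problem formulation

### 2.1 Notations

We write $[k]=\{1,\dots,k\}$. For continuous $u:[0,H]\to\mathbb R$, let $E_j(u)=\min_{\deg p\le j}\|u-p\|_\infty$. The $k$-th difference is
$$\Delta_\delta^ku(x)=\sum_{i=0}^k(-1)^{k-i}\binom ki u(x+i\delta).$$
We set $\psi_k=\min\{M,\sqrt{n^kM}\}$. Let $\bar k$ be the least $k\ge1$ with $n^k\ge M$, or $H$ if that is smaller.

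### 2.2 Episodic MDP and risk-sensitive objective

The MDP has $H$ layers and a fixed initial state. Each state has its own finite set of actions. Layer $h$ has at most $S$ states and a set $\mathcal Z_h$ of at most $n$ state-action pairs, where $S\le n$ and $n\ge2$. We call $n$ the *width*; it equals $SA$ in the usual tabular model. The transition kernel $P$ is the same in all episodes.

An oblivious adversary fixes rewards $r_h^m:\mathcal Z_h\to[0,1]$ for $m\in[M]$. Before episode $m$, the agent draws a policy from a class $\Pi$. It then observes the trajectory $\tau^m=(z_1,\dots,z_H)$ and the $H$ rewards on it. The return is $G^m=\sum_hr_h^m(z_h)$, and the agent values it by a known continuous utility $u$.

The class $\Pi$ consists either of all deterministic Markov policies or of all deterministic policies that depend on past states and actions. Our results hold for both choices.

### 2.3 Product form of the exponential utility

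For $\beta\ne0$, put $\kappa=|\beta|H$ and $\theta=e^{|\beta|}-1$. Let $X=e^{\beta G}$ if $\beta>0$, and $X=e^{\beta(G-H)}$ if $\beta<0$. The utility $u_\beta(G)=X/\beta$ has slope at least $1$ on $[0,H]$.

Set $y_h=e^{\beta r_h}-1$ if $\beta>0$, and $y_h=e^{|\beta|(1-r_h)}-1$ if $\beta<0$. Then $y_h\in[0,\theta]$ and
$$X=\prod_{h=1}^H(1+y_h)=1+\sum_{\emptyset\ne I\subseteq[H]}\ \prod_{h\in I}y_h.\tag{1}$$
Our entropic bounds are expressed through $\Phi(t)=\sum_{k=1}^H\binom Hk t^k\psi_k$.

### 2.4 Performance metrics

The regret is
$$\mathrm{Reg}_u=\max_{\pi\in\Pi}\sum_m\mathbb E_\pi u(G^m)-\mathbb E\sum_mu(G^m),$$
where $\mathbb E$ refers to the agent's own play. We also compare entropic risks of the return in a uniformly random episode:
$$\mathrm{Gap}_\beta=\max_{\pi\in\Pi}\frac1\beta\log\frac{\sum_m\mathbb E_\pi e^{\beta G^m}}{\sum_m\mathbb E\,e^{\beta G^m}}.$$
For constant rewards, the benchmark is the usual optimal entropic value. Since $u_\beta'\ge1$, we have $\mathrm{Gap}_\beta\le\max\{\mathrm{Reg}_{u_\beta},0\}/M$. Proposition 5.1 explains why the logarithm is taken after pooling the episodes.

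## 3 Algorithm with joint occupancy measures

### 3.1 Risk-sensitive follow-the-regularized-leader

A *decomposition* of $u$ is an identity on $[0,1]^H$ of the form
$$u(r_1+\dots+r_H)=R(r)-\sum_jw_j\,\ell_j(r_{I_j}).\tag{2}$$
Here the sum is finite, $I_j\subseteq[H]$, $w_j>0$ and $\ell_j\in[0,1]$. The remainder $R$ takes values in an interval of length $\zeta$. For $z\in\prod_{h\in I_j}\mathcal Z_h$, let $\ell_j^m(z)$ be $\ell_j$ evaluated at the episode-$m$ rewards of $z$.

The *joint occupancy measure* $q^{P',\pi}=(q_j)_j$ lists the laws of the sub-trajectories $\tau_{I_j}$ under kernel $P'$ and policy $\pi$. We write $\langle q,\ell\rangle=\sum_jw_j\sum_zq_j(z)\ell_j(z)$.

Let $\iota=\log(2HnSM^2)$. If a pair $z$ has been visited $\nu\ge1$ times and has empirical kernel $\widehat P$, its confidence interval for the next state $s'$ is
$$\Big\{p\in[0,1]:\ \big|\sqrt p-\widehat P(s'|z)^{1/2}\big|\le\sqrt{\iota/\nu}\Big\}.$$
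Let $P_m^-$ be the largest lower endpoint and $P_m^+$ the smallest upper endpoint obtained before episode $m$. Their initial values are $0$ and $1$. Define the nested compact convex sets
$$\Omega_m=\mathrm{conv}\{q^{P',\pi}:\ \pi\in\Pi,\ P'\text{ a kernel with }P_m^-\le P'\le P_m^+\}.$$
If $P$ is known, we set $P_m^\pm=P$.

> **Algorithm 1: Joint-occupancy FTRL**
>
> **Inputs:** a decomposition (2) and $\eta=\sqrt{2/M}$. For $m=1,\dots,M$:
>
> 1. If $\Omega_m$ is empty, act arbitrarily from now on. Otherwise let $q^m$ minimize over $\Omega_m$ the function
> $$F_m(q)=\sum_{i<m}\langle q,\hat\ell^i\rangle-\frac2\eta\sum_jw_j\sum_z\sqrt{q_j(z)}.$$
> 2. Write $q^m$ as a finite mixture of the points $q^{P',\pi}$ that define $\Omega_m$. Draw one of them and execute its policy.
> 3. With the convention that $\hat\ell_j^m(z)=0$ when $q_j^m(z)=0$, set
> $$\omega_m=\prod_{h<H}\frac{P_m^-(s_{h+1}|z_h)}{P_m^+(s_{h+1}|z_h)},\qquad \hat\ell^m_j(z)=\frac{\omega_m\,\ell^m_j(z)\,\mathbf 1\{\tau^m_{I_j}=z\}}{q^m_j(z)}.$$

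The square-root regularizer is due to Audibert and Bubeck (2009). The single weight $\omega_m$ makes the estimates of all orders optimistic at once.

### 3.2 Theoretical results and discussions

Let $\Gamma=17H\sqrt{SnM\iota}$ if $P$ is unknown, and $\Gamma=0$ if it is known.

**Theorem 3.1.** *For every continuous $u$, there is a decomposition with which Algorithm 1 satisfies*
$$\mathrm{Reg}_u\le\sum_{k=1}^{\bar k}6^kE_{k-1}(u)\,(6\psi_k+2\Gamma).$$

**Theorem 3.2.** *For every $\beta\ne0$, Algorithm 1 run on the terms of (1) with $n^{|I|}\le M$ satisfies*
$$\mathrm{Reg}_{u_\beta}\le\frac{3\Phi(\theta)+(e^\kappa-1)\Gamma}{|\beta|}.$$

Appendix A contains both proofs. With known transitions, Theorem 3.1 has no logarithmic factor and no explicit power of $H$. In Theorem 3.2, the term containing $\Gamma$ has the order of the stationary value-iteration bound of Fei et al. (2021).

## 4 Lower bound

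**Theorem 4.1.** *Fix $n\ge2$, $H$, $M$ and a continuous $u$. For every algorithm, there is an instance of width $n$ with known deterministic transitions on which*
$$\mathrm{Reg}_u\ge\frac1{36}\max_{1\le k\le H}4^{-k}E_{k-1}(u)\,\psi_k.$$
*For $u=u_\beta$, there is also such an instance with $\mathrm{Reg}_{u_\beta}\ge\Phi(\theta/22)/(12|\beta|)$.*

For known transitions, Theorems 3.1 and 4.1 agree within a factor $O(24^{\bar k})$, uniformly over all utilities and horizons. The two entropic bounds agree after rescaling $\theta$ by a constant. Three consequences follow.

- If $u(x)=f(x/H)$ for a polynomial $f$ of degree $d\in[H]$, the minimax regret with known transitions is $\Theta_f(\psi_d)$.
- If $f$ is not a polynomial, then $H=k$ and $M=n^k$ force regret at least $c_{f,k}M$ with $c_{f,k}>0$. Since $k$ and $n$ are arbitrary, no bound $\mathrm{poly}(n,H)M^{1-c}$ can hold. This includes the entropic risk with any fixed $\kappa$.
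- If $M\ge n^H$, then $\Phi(t)=((1+t\sqrt n)^H-1)\sqrt M$. This gives row 4 of Table 1.

Next, let $M^*(\varepsilon)$ be the least $M$ for which some algorithm guarantees $\mathrm{Gap}_\beta\le\varepsilon H$ on all instances of width $n$ with unknown transitions. Define
$$D=\min\{k\in\mathbb N:\ k\ge\kappa,\ (\kappa/k)^k\le\kappa\varepsilon\},\qquad k_*=\min\{H,D\}.$$

**Theorem 4.2.** *There are universal constants $c,C,n_0>0$ such that, for $0<|\beta|\le1$, $0<\varepsilon\le1/3000$ and $n\ge n_0$,*
$$n^{c\,k_*}\le M^*(\varepsilon)\le C\,n^{13k_*}\,\frac{H^2\log(H/\varepsilon)}{\varepsilon^2}.$$
*The lower bound holds even for known deterministic transitions.*

For fixed $\kappa$, we have $D\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$. For $\kappa\ge1/\varepsilon$, we have $D=\lceil\kappa\rceil$. Thus the stationary price $e^{O(\kappa)}$ becomes $n^{\Theta(\kappa)}$.

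Finally, consider the model of Chen, Han and Wang (2021). In each of $T$ rounds, an adversary picks $v\in[0,1]^N$. The learner picks a set $U$ of $K$ arms and observes a Bernoulli reward with mean $g(\sum_{i\in U}v_i)$. Regret is measured against the best fixed set. Their Remark 1 asks for the explicit dependence of the lower bound on $g$, its degree and $K$.

Let $g:[0,K]\to[0,1]$ be continuous and non-constant. Put $d=\min\{K,\deg g\}$, where a non-polynomial has infinite degree, and let
$$\sigma^2=\max_xg(x)(1-g(x)),\qquad\gamma=2^{-d}\max\{|\Delta^d_\delta g(x)|:\ x,\delta\ge0,\ x+K\delta\le K\}.$$

**Theorem 4.3.** *For $N\ge2K$, the minimax regret in this model is at least*
$$\frac1{24}\min\left\{\gamma T,\ \ \sigma\Big(1+\frac{(K-d)^2}{N-d}\Big)^{-d/2}\sqrt{\binom Nd T}\right\}.$$

If $d<K$ and $g$ has leading coefficient $a$, then $\gamma=2^{-d}d!\,|a|$. If $d=K$, then $\gamma\ge2^{-K}E_{K-1}(g)/3$ by Lemma F.1.

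Suppose that $g$ takes the value $1/2$, as the logit link $x/(1+x)$ does. For $d=K$ and large $T$, our bound then matches their upper bound $O(\sqrt{\binom NKT})$ within a universal constant. For $d<K$, we do not claim that the dependence on $K$ is optimal.

The three theorems are proved in Appendices B–D. Each hard instance plants a correlation on one choice and leaves all smaller groups of rewards independent.

## 5 Risk control under adversarial rewards

**Why the exponential scale is needed.** One could instead sum the per-episode values $\frac1\beta\log\mathbb E_\pi e^{\beta G^m}$. That objective cannot be learned.

**Proposition 5.1.** *For every $\beta\ne0$, the minimax regret for the summed per-episode values is $\Omega_\beta(M)$, already for $H=2$ and $n=3$.*

**Why separation fails.** A term of order $k$ in (1) carries the factor $\theta^k$, and estimating it multiplies the noise by $n^{k/2}$. Risk and size therefore enter through the product $\theta\sqrt n$. With known transitions, the risk-neutral rate $H\sqrt{nM}$ survives for all $M$ when $\kappa\sqrt n=O(1)$. Beyond that point, the regret in row 4 of Table 1 grows exponentially in $\kappa\sqrt n$.

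**Computation.** Algorithm 1 does not run in polynomial time. There is a computational barrier even when the statistical one is removed.

**Proposition 5.2.** *Fix the sign of $\beta$ and let $|\beta|=1/H$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(H,M)$ has $\mathrm{Reg}_{u_\beta}\le\mathrm{poly}(H)M^{1-c}$ with $c>0$. This holds with one state per layer, two actions and full information.*

Both propositions are proved in Appendix E.

## 6 Conclusion and future work

Under adversarial rewards, the difficulty of risk-sensitive RL is set by how well polynomials approximate the utility. For the entropic risk, this puts the risk parameter in the exponent of the size of the MDP.

Several questions remain. The factor $24^{\bar k}$ and the term $\Gamma$ may be improvable. Our lower bounds range over all MDPs of width $n$; for prescribed $S$ and $A$, duplicating actions gives them only with $\min\{S,A\}$ in place of $n$. We also do not treat policies that react to rewards within an episode.

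## A Proof of Theorems 3.1 and 3.2

### A.1 Preliminaries

Put $w=\sum_jw_j$ and $\Lambda=\sum_jw_jn^{|I_j|/2}$. By Cauchy–Schwarz, every $q\in\Omega_1$ satisfies $\sum_jw_j\sum_z\sqrt{q_j(z)}\le\Lambda$.

Let $\mathcal E_m$ be the event $P_m^-\le P\le P_m^+$. It is determined before episode $m$, and $\mathcal E_{m+1}\subseteq\mathcal E_m$. We write $\mathbb E_m$ for expectation given the history before episode $m$.

For the first $\nu$ transitions from a pair, Chernoff's bound gives $\Pr[\nu\,\mathrm{kl}(\widehat P,P)>\iota]\le2e^{-\iota}$ for each next state. Also, $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$. A union bound over at most $HnSM$ cases gives $\Pr[\mathcal E_M^c]\le1/M$.

### A.2 Estimation errors

**Lemma A.1.** *On $\mathcal E_m$, we have $\mathbb E_m[\omega_m\mathbf 1\{\tau^m_{I_j}=z\}]\le q_j^m(z)$ for all $j$ and $z$.*

*Proof.* Condition on the drawn pair $(P',\pi)$. For a trajectory consistent with $\pi$, its true probability times its weight is
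$$\prod_{h<H}P\cdot\frac{P_m^-}{P_m^+}\ \le\ \prod_{h<H}P_m^-\ \le\ \prod_{h<H}P',$$
with all kernels evaluated at $(s_{h+1}|z_h)$. Sum over trajectories with $\tau_{I_j}=z$, and average over the draw. ∎

**Lemma A.2.** $\mathbb E\sum_m\mathbf 1_{\mathcal E_m}(1-\omega_m)\le16H\sqrt{SnM\iota}$.

*Proof.* We have $1-\omega_m\le\sum_{h<H}\big(1-(P_m^-/P_m^+)(s_{h+1}|z_h)\big)$. Work on $\mathcal E_m$. Suppose that $z_h$ has $\nu\ge1$ earlier visits, and put $a=\sqrt{\iota/\nu}$.

Then $\sqrt{P_m^+}-\sqrt{P_m^-}\le2a$, so $P_m^+-P_m^-\le4a\sqrt P+4a^2$. Given the trajectory up to $z_h$, the mean of the $h$-th summand is at most
$$\min\Big\{1,\sum_{s'}(P_m^+-P_m^-)(s'|z_h)\Big\}\le\min\{1,\,4a\sqrt S+4a^2S\}\le8a\sqrt S.$$
The bound $8\sqrt{S\iota/\max\{\nu,1\}}$ also holds for $\nu=0$.

For a pair visited $V$ times in total, $\sum_{\nu<V}\max\{\nu,1\}^{-1/2}\le2\sqrt V$. These quantities sum to at most $2\sqrt{nM}$ in each layer. ∎

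### A.3 Regret for a given decomposition

**Lemma A.3.** *For every $t\le M$ and $q\in\Omega_t$,*
$$\sum_{m\le t}\langle q^m-q,\hat\ell^m\rangle\le\frac{2\Lambda}\eta+\eta\sum_{m\le t}V_m,\qquad V_m=\sum_jw_j\sum_zq_j^m(z)^{3/2}\hat\ell_j^m(z)^2.$$

*Proof.* The square root has infinite slope at $0$. Hence $q^m$ is positive on every coordinate that is not identically zero on $\Omega_m$, and we sum only over those coordinates. First-order optimality gives, for $q'\in\Omega_m$,
$$F_m(q')\ge F_m(q^m)+\frac1\eta\sum_jw_j\sum_z\frac{\big(\sqrt{q'_j(z)}-\sqrt{q_j^m(z)}\big)^2}{\sqrt{q_j^m(z)}}.$$
For $x,\ell\ge0$ and $y>0$, put $s=\sqrt y-\sqrt x$. Since $y-x\le2s\sqrt y$,
$$\ell(y-x)-\frac{s^2}{\eta\sqrt y}\le\eta\,\ell^2y^{3/2}.$$
Together these yield $F_{m+1}(q')\ge F_m(q^m)+\langle q^m,\hat\ell^m\rangle-\eta V_m$.

Apply this with $q'=q^{m+1}\in\Omega_m$ for $m<t$, and with $q'=q$ for $m=t$, and add the inequalities. Conclude using $F_1(q^1)\ge-2\Lambda/\eta$ and $F_{t+1}(q)\le\sum_{m\le t}\langle q,\hat\ell^m\rangle$. ∎

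**Lemma A.4.** *For every decomposition (2), Algorithm 1 has $\mathrm{Reg}_u\le\zeta M+3\Lambda\sqrt M+w\Gamma$.*

*Proof.* Let $q^*=q^{P,\pi^*}$ for a best policy $\pi^*$, and let $Y_m=\sum_jw_j\ell_j^m(\tau^m_{I_j})\in[0,w]$. By (2),
$$\mathrm{Reg}_u\le\zeta M+\mathbb E\sum_m\big(Y_m-\langle q^*,\ell^m\rangle\big).$$
On $\mathcal E_m$, Lemma A.1 gives
$$\mathbb E_m\hat\ell^m\le\ell^m,\qquad\mathbb E_mV_m\le\Lambda,\qquad\langle q^m,\hat\ell^m\rangle=\omega_mY_m\ \text{ almost surely}.$$
The second bound uses $\omega_m^2\le\omega_m$. The identity uses that $\omega_m=0$ almost surely if a coordinate with $q_j^m(z)=0$ is visited. Therefore
$$\mathrm{Reg}_u\le\zeta M+\mathbb E\sum_m\mathbf 1_{\mathcal E_m}\big[\langle q^m-q^*,\hat\ell^m\rangle+w(1-\omega_m)\big]+wM\Pr[\mathcal E_M^c].$$

Let $t$ be the last episode for which $\mathcal E_t$ holds. Then $q^*\in\Omega_t$, so Lemma A.3 applies on every sample path. The inner products contribute at most $2\Lambda/\eta+\eta M\Lambda\le3\Lambda\sqrt M$ in expectation. By Lemma A.2, the two terms containing $w$ total at most $w\Gamma$. They vanish when $P$ is known. ∎

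### A.4 Proof of Theorem 3.1

Let $p_k$ be a best approximation of $u$ of degree at most $k$. Write
$$u=p_0+\sum_{k=1}^{\bar k-1}(p_k-p_{k-1})+(u-p_{\bar k-1}).$$
The $k$-th summand has sup norm at most $2E_{k-1}(u)$. By Lemma F.2, it equals $\sum_{i\le k}c_i(x/H)^i$ with $\sum_i|c_i|\le2\cdot6^kE_{k-1}(u)$. At $x=r_1+\dots+r_H$, this is
$$H^{-k}\sum_{h_1,\dots,h_k\in[H]}\ \sum_{i=0}^kc_i\,r_{h_1}\cdots r_{h_i}.$$
Each inner sum involves at most $k$ steps and lies in an interval of length $\sum_i|c_i|$. After shifting and scaling, we obtain terms of (2) with total weight at most $2\cdot6^kE_{k-1}(u)$. For these $k$ we have $\sqrt{n^kM}=\psi_k$.

It remains to place $u-p_{\bar k-1}$. If $n^{\bar k}\ge M$, put it in the remainder, so that $\zeta M\le2E_{\bar k-1}(u)\psi_{\bar k}$. Otherwise $\bar k=H$, and we use it as a single term with $I=[H]$ and weight $2E_{H-1}(u)$. Terms of weight zero are dropped. Lemma A.4 gives the theorem. ∎

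### A.5 Proof of Theorem 3.2

In (1), give the set $I$ the weight $w_I=\theta^{|I|}/|\beta|$. Take $\ell_I=1-\prod_{h\in I}(y_h/\theta)$ if $\beta>0$, and $\ell_I=\prod_{h\in I}(y_h/\theta)$ if $\beta<0$. The weights sum to $(e^\kappa-1)/|\beta|$.

Move the sets with $n^{|I|}>M$ to the remainder. Each of them adds at most $w_IM=w_I\psi_{|I|}$ to $\zeta M$. Each retained set adds $3w_I\psi_{|I|}$ to $3\Lambda\sqrt M$. Lemma A.4 completes the proof. ∎

## B Proof of Theorem 4.1

### B.1 The corridor MDP

Take positive integers $b,L$ with $bL\le H$. The MDP has $b$ consecutive blocks of $L$ steps. Each block starts at a single state with $n$ actions. Each action enters its own corridor of single-action states, and all corridors end at the start of the next block. The last $H-bL$ steps offer no choice. The width is $n$, and a policy amounts to a path $v\in[n]^b$.

In each episode, every corridor receives a bit $\xi$. Fix $0\le\delta\le L$ and $0\le x\le H-b\delta$, and choose $c\in[0,1]$ with $c(H-b\delta)=x$. Each of the $L$ steps of a corridor pays $(\delta/L)\xi+c(1-\delta/L)$. Each of the last $H-bL$ steps pays $c$. All rewards lie in $[0,1]$, and a path with $j$ ones has return $x+j\delta$.

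The bits are drawn afresh in every episode. Under the *null law*, they are independent and uniform. Under the *parity law* $(v,\lambda)$, they have density $1+\lambda\chi_v$ relative to the null law. Here $|\lambda|\le1$ and $\chi_v=(-1)^{\text{number of ones on }v}$. Every path other than $v$ then sees uniform bits.

**Lemma B.1.** *For every algorithm, some reward sequence in this MDP gives $\mathrm{Reg}_u\ge2^{-b}|\Delta_\delta^bu(x)|\,\psi_b/12$.*

*Proof.* Under the parity law, all paths other than $v$ have the same mean utility. The mean utility of $v$ exceeds it by $\lambda(-2)^{-b}\Delta^b_\delta u(x)$. Choose the sign of $\lambda$ to make this non-negative, and take $|\lambda|=\psi_b/(3M)$.

Let $T_v$ count the plays of $v$. One play contributes KL divergence $-\frac12\log(1-\lambda^2)\le\lambda^2$ from the null law to the parity law. Other paths contribute nothing. The chain rule and Pinsker's inequality give
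$$\frac{\mathbb E_vT_v}M\le\frac{\mathbb E_0T_v}M+|\lambda|\sqrt{\mathbb E_0T_v/2}.$$
Since $\sum_vT_v=M$, the right side has average over $v$ at most $n^{-b}+|\lambda|\sqrt{M/(2n^b)}\le3/4$.

For some $v$, the expected regret is therefore at least $2^{-b}|\Delta_\delta^bu(x)|\,|\lambda|M/4$. Some realization of the bits has at least this regret. ∎

### B.2 General utilities

Fix $k\le H$, and take $b=k$ and $L=\lfloor H/k\rfloor\ge H/(2k)$. By Lemma F.1, there are $x',\delta\ge0$ with $x'+2k\delta\le H$ and $|\Delta^k_{2\delta}u(x')|\ge E_{k-1}(u)/3$. In particular, $\delta\le L$. We have the identity
$$\Delta_{2\delta}^ku(x')=\sum_{i=0}^k\binom ki\Delta_\delta^ku(x'+i\delta).$$
Hence some $x=x'+i\delta\le H-k\delta$ satisfies $|\Delta_\delta^ku(x)|\ge2^{-k}E_{k-1}(u)/3$. Lemma B.1 proves the first claim.

### B.3 Exponential utilities

Take $\delta=L$. Take $x=0$ if $\beta>0$, and $x=H-bL$ if $\beta<0$. In the second case, exchange the names of the two bit values. For both signs, a path with $j$ ones then has
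$$X=e^{\alpha j},\qquad\alpha=|\beta|L.\tag{3}$$
With $b=k$ and $L=\lfloor H/k\rfloor$, we have $e^\alpha-1\ge L\theta\ge H\theta/(2k)$. Since $\binom Hk\le(eH/k)^k$,
$$|\beta|\,2^{-k}|\Delta^k_Lu_\beta(x)|=\Big(\frac{e^\alpha-1}2\Big)^k\ge\binom Hk\Big(\frac\theta{4e}\Big)^k.$$
Apply Lemma B.1 with the best $k$. The second claim follows from $8e<22$ and from $\max_ka_k\ge\sum_{k\ge1}2^{-k}a_k$, valid for non-negative $a_k$. ∎

## C Proof of Theorem 4.2

Since $|\beta|\le1$, we have $\theta\le2|\beta|$ and $\kappa\le k_*$.

### C.1 Upper bound

For $k>11D$,
$$\binom Hk\theta^k\le(2e\kappa/k)^k\le2^{-k}(\kappa/D)^D\le2^{-k}\kappa\varepsilon.$$
In Theorem 3.2, use $\psi_k\le M$ for these terms. The other terms have $k\le11k_*$, and their coefficients sum to at most $e^\kappa-1\le\kappa e^\kappa$. Thus
$$\frac{\mathrm{Gap}_\beta}H\le\frac\varepsilon2+\frac{e^\kappa}{\sqrt M}\big(3n^{11k_*/2}+17Hn\sqrt\iota\big).$$
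For $n\ge3$ we have $e^\kappa\le n^{k_*}$. The last term is therefore at most $\varepsilon/2$ at the stated value of $M$, if $C$ is large enough.

### C.2 Hidden paths

We use the corridor MDP with (3). Under uniform bits, $X$ has mean $X_0=((1+e^\alpha)/2)^b$.

Draw a path $v$ uniformly. In each episode, give its bits a fixed law under which any $k$ of them are independent and uniform. All other bits are uniform, and independent of these and of one another. Call an episode *revealing* if the agent's path shares more than $k$ corridors with $v$.

Before the first revealing episode, the observations have the null law. The probability $p$ that any episode is revealing is therefore the same as under the null law. There the agent's paths are independent of $v$, so
$$p\le M\binom b{k+1}n^{-(k+1)}.\tag{4}$$
In a non-revealing episode, the conditional mean of $X$ is $X_0$.

Let $X_v$ and $X_{\rm ag}$ be the means of $X$ for the path $v$ and for the agent, averaged over episodes and all randomness. Let $X_v(r)$ and $X_{\rm ag}(r)$ be these means given a realization $r$ of $v$ and the bits. The variable $X_v(r)-(X_v/X_{\rm ag})X_{\rm ag}(r)$ has mean zero, so it takes both a non-negative and a non-positive value. For either sign of $\beta$, some fixed reward sequence thus has
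$$\mathrm{Gap}_\beta\ge\frac1\beta\log\frac{X_v}{X_{\rm ag}}.\tag{5}$$

**Lemma C.1.** *Let $b\le H$ and $t=\tanh(|\beta|\lfloor H/b\rfloor/2)$. If $M\le n^b/2$, some reward sequence gives $\mathrm{Gap}_\beta\ge Ht^b/(4\kappa)$.*

*Proof.* Take $L=\lfloor H/b\rfloor$ and the parity law with $|\lambda|=1$, so that $k=b-1$. Choose the sign of $\lambda$ so that $X_v=X_0(1+st^b)$, where $s$ is the sign of $\beta$.

By (4), the expected fraction $f$ of plays of $v$ is at most $1/2$. Also, $X_{\rm ag}=X_0(1+sft^b)$. Apply (5) together with $\log(a/a')\ge(a-a')/a$ for $a\ge a'>0$. This gives $\mathrm{Gap}_\beta\ge t^b/(4|\beta|)$. ∎

**Lemma C.2.** *Let $\kappa\ge320$ and $k=\lfloor\kappa/320\rfloor$. If $M\le(n/2^{72})^{k+1}$, some reward sequence gives $\mathrm{Gap}_\beta\ge H/50$.*

*Proof.* Take $b=64k$ and $L=\lceil4/|\beta|\rceil\le5/|\beta|$. Then $bL\le H$ and $\alpha\ge4$.

We use the classical Gilbert–Varshamov construction. Since $\sum_{i\le k}\binom bi\le(64e)^k<2^{8k}$, we can greedily choose $a_1,\dots,a_b\in\mathbb F_2^{8k}$ so that any $k$ of them are linearly independent. For a uniform $y\in\mathbb F_2^{8k}$ and a fixed shift $c\in\mathbb F_2^b$, give $v$ the bits $\xi_i=a_i\cdot y+c_i$. Any $k$ of these are independent and uniform.

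If $\beta>0$, let $c$ be the all-ones vector. The outcome $y=0$ alone gives $X_v\ge2^{-b/8}e^{\alpha b}$. Hence
$$X_v/X_0\ge\big(2^{7/8}/(1+e^{-4})\big)^b\ge e^{b/4}.$$

If $\beta<0$, draw $c$ uniformly. For each $y$, Hoeffding's inequality bounds the probability of more than $3b/4$ ones by $e^{-b/8}$. There are $2^{b/8}$ values of $y$, so some $c$ avoids all these events. For that shift, $X_v\le e^{3\alpha b/4}$, and
$$X_0/X_v\ge(e^{\alpha/4}/2)^b\ge e^{b/4}.$$

By (4), $p\le M(64e/n)^{k+1}\le2^{-b-1}$. Since $0\le X\le2^bX_0$, it follows that $|X_{\rm ag}-X_0|\le X_0/2$. Now (5) and $k\ge\kappa/640$ give
$$\mathrm{Gap}_\beta\ge\frac{16k-\log2}{|\beta|}\ge\frac{15H}{640}\ge\frac H{50}.\qquad∎$$

### C.3 Lower bound

*Case 1: $k_*\le641$.* Then $\kappa\le641$. Since $\tanh(x)/x$ is decreasing, Lemma C.1 with $b=1$ gives a gap larger than $H/3000$. Hence $M^*>n/2$.

*Case 2: $k_*>641$ and $D-1\ge2\kappa$.* Put $a=\kappa/(D-1)\le1/2$ and $b=\lfloor(k_*-1)/8\rfloor$. The minimality of $D$ gives $a^{D-1}>\kappa\varepsilon$. In Lemma C.1,
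$$t\ge\tanh(\kappa/(4b))\ge\tanh(2a)\ge a.$$
Thus $t^b\ge2^{D-1-b}a^{D-1}>4\kappa\varepsilon$, and $M^*>n^b/2$.

*Case 3: $k_*>641$ and $D-1<2\kappa$.* Then $\kappa>(k_*-1)/2>320$. Lemma C.2 gives $M^*>(n/2^{72})^{k+1}$ with $k\ge(k_*-1)/1280$.

In all cases $M^*\ge n^{ck_*}$ once $n$ exceeds a universal constant. ∎

## D Proof of Theorem 4.3

Let $x,\delta$ attain $\gamma$, and let $x_0$ attain $\sigma^2$. Draw a set $U^*$ of $K$ arms uniformly. In each round, independently, the adversary does one of the following with equal probability.

- It gives every arm the value $x_0/K$.
- It draws a uniform $d$-subset $J\subseteq U^*$ and bits $\xi\in\{0,1\}^N$ with density $1+\lambda\chi_J$, where $\chi_J=(-1)^{\sum_{i\in J}\xi_i}$. Arm $i$ gets the value $x/K+\delta\xi_i\in[0,1]$.

**Mean rewards.** Fix $U$, and put $f=g(x+\delta\sum_{i\in U}\xi_i)$. Under uniform bits, $\mathbb E[\chi_Jf]=0$ if $J\not\subseteq U$. If $J\subseteq U$, then $\mathbb E[\chi_Jf]=(-2)^{-d}\Delta_\delta^dg(x)$. Indeed, either $J=U$, or $g$ has degree $d$ and its $d$-th difference is constant.

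For every $\varepsilon\in[0,\gamma/2]$, we can therefore choose $\lambda$ so that $U$ has mean reward $\mu+\varepsilon\phi(U)$, where
$$\mu=\frac{g(x_0)+\mathbb Ef}2,\qquad\phi(U)=\binom{|U\cap U^*|}d\Big/\binom Kd.$$
Concavity gives $\mu(1-\mu)\ge\sigma^2/2$. Moreover, for $J\subseteq U$, we have $\gamma=|\mathbb E\chi_J(1-f)|\le1-\mathbb Ef\le2(1-\mu)$. For $\varepsilon\le\gamma/4$, the inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ then yields
$$\mathrm{kl}(\mu,\mu+\varepsilon\phi)\le4\varepsilon^2\phi^2/\sigma^2.$$

**Moments of $\phi$.** Fix $U$ and average over $U^*$. First, $\mathbb E\phi=\binom Kd/\binom Nd\le1/2$.

Next, $\mathbb E\phi^2=\Pr[J\cup J'\subseteq U^*]$ for independent uniform $d$-subsets $J,J'$ of $U$. The event $|J'\setminus J|=i$ has probability $\binom di\binom{K-d}i/\binom Kd$. Given $J\subseteq U^*$, another $i$ specified arms lie in $U^*$ with probability at most $((K-d)/(N-d))^i$. Hence
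$$\mathbb E\phi^2\le\binom Nd^{-1}\sum_i\binom di\Big(\frac{(K-d)^2}{N-d}\Big)^i=\binom Nd^{-1}\Big(1+\frac{(K-d)^2}{N-d}\Big)^d=:\rho.$$

**Regret.** Compare with the law $\lambda=0$, under which the learner's sets $U_t$ are independent of $U^*$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathbb E\,\frac1T\sum_t\phi(U_t)\le\frac12+\frac\varepsilon\sigma\sqrt{2T\rho}.$$
For $\varepsilon=\min\{\gamma/4,\ \sigma/(6\sqrt{T\rho})\}$, this is at most $3/4$. Since $\phi(U^*)=1$, the regret for some $U^*$ is at least $\varepsilon T/4$. ∎

## E Proof of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** We use two environments with identical observations, as Zhang, Deo-Campo Vuong and Luo (2024) do for Nash welfare. Put $a=\frac1\beta\log\frac{1+e^\beta}2\ne\frac12$.

The first step pays nothing. A safe action leads to a state that pays $(a+\frac12)/2$. A risky action leads to one of two other states, each with probability $1/2$. In every episode the adversary draws a fair bit $\xi$. The two states pay $(\xi,\xi)$ in the first environment and $(\xi,1-\xi)$ in the second.

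The agent's observations have the same law in both environments. The per-episode value of the risky action has mean $1/2$ in the first and equals $a$ in the second. Each action thus loses $|a-\frac12|/2$ per episode in one environment. The two expected regrets sum to at least $M|a-\frac12|/2$. ∎

**Proof of Proposition 5.2.** Take a graph on $[H]$ with edge set $\mathcal G$. An action sequence $a\in\{0,1\}^H$ defines a cut. In each episode, draw a uniform edge $\{i,j\}$ and a fair bit $\xi$. Step $i$ pays $\xi\oplus a_i$, step $j$ pays $\xi\oplus a_j\oplus\mathbf 1\{\beta>0\}$, and all other steps pay $0$.

Given the edge, the return is either always $1$ or uniform on $\{0,2\}$. The law preferred by $u_\beta$ occurs exactly when the edge is cut. Its advantage is $\frac12|\Delta_1^2u_\beta(0)|\ge1/(2H)$.

Each play of a non-maximum cut therefore costs at least $1/(2H|\mathcal G|)$ in expectation. With the assumed regret bound and a large enough $M=\mathrm{poly}(H)$, the cut played in a random episode is maximum with probability at least $2/3$. This solves MAX-CUT in randomized polynomial time. ∎

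## F Auxiliary lemmas

**Lemma F.1** (Whitney's inequality; Gilewicz, Kryakin and Shevchuk 2002). *For continuous $u$ on $[0,H]$ and $k\ge1$,*
$$E_{k-1}(u)\le3\max\{|\Delta_\delta^ku(x)|:\ x,\delta\ge0,\ x+k\delta\le H\}.$$

**Lemma F.2.** *If $p(x)=\sum_{i\le k}c_ix^i$ and $|p|\le1$ on $[0,1]$, then $\sum_i|c_i|\le6^k$.*

*Proof.* Let $T_k$ be the Chebyshev polynomial. V. Markov's inequality (see Rivlin 1990) states that a polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ has $i$-th derivative bounded there by $T_k^{(i)}(1)$. Rescaling to $[0,1]$ gives $|c_i|\le2^iT_k^{(i)}(1)/i!$. By Taylor's formula, these bounds sum to $T_k(3)\le(3+\sqrt8)^k\le6^k$. ∎
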